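\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Amplitude ceilings at every frequency and depth\\ in quantum Fourier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum model that uploads a scalar $L$ times on $m$ qubits has frequencies up to $N=mL$. The largest attainable size of a Fourier coefficient, its
amplitude ceiling, has been known for one upload and, under re-uploading, for the top $m$ frequencies. We determine it at every frequency and depth as the
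value of an explicit semidefinite program, whose feasible set describes all attainable outputs. For $L\ge2$ we solve the program in closed form outside a set
of frequencies whose size is bounded independently of $L$. The ceiling at frequency $k$ is then $\frac{2}{s+3}\cot\frac{\pi}{s+3}$, where $s$ is the largest odd
integer with $sk\le N$. At the foot of each step of this staircase the single-upload ceiling reappears. A two-sided estimate, uniform in $m$, $L$ and $k$,
measures the contribution of the first upload: at fixed depth and frequency its $m$ encodings count for $\sqrt{3m\ln m}+O(\sqrt m)$ later ones. We also show
that transporting binomial weights, which is optimal at the top of the spectrum, can fail to be optimal below it.
\end{abstract}

\section{Introduction}
Data re-uploading models alternate encoding gates with data-independent operations~\cite{perez2020}, and their output is a finite Fourier series
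$f(x)=\sum_kc_ke^{ikx}$~\cite{schuld2021}. When the first upload acts on $|0\rangle^{\otimes m}$, some coefficients stay small whatever is done afterwards.
Sulimov and Lehmann found the exact maximum $c^*(m,k)$ of $|c_k|$ for a single upload~\cite[Theorem~2]{sulimov2026}. For $L$ uploads they proved
$|c_{mL-d}|\le T(m,d):=\Pr[\mathrm{Bin}(m,\frac12)\le d]$. Senge has since reported the exact maximum for $L\ge2$ and $d<m$, as the value of a concave transport
program over the binomial law~\cite[Section~10.30.20]{senge2026}. Neither result gives information on the other $m(L-1)$ frequencies of a re-uploading model.

We treat the whole spectrum. Theorem~\ref{thm:exact} extends the single-upload formula to every depth and describes all coefficients jointly.
Theorem~\ref{thm:stair} evaluates the ceiling in closed form, apart from a number of exceptional frequencies that stays bounded as the depth grows. The result
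is a staircase with one step for each odd harmonic of $k$ that fits in the spectrum. Theorem~\ref{thm:foot} describes how a step begins, and
Theorem~\ref{thm:worth} gives a two-sided estimate with no exceptions. Theorem~\ref{thm:two} solves two exceptional cases exactly. In this picture the earlier
re-uploading results concern the rise of the first step.

For random parameters, coefficient sizes were studied in~\cite{barthe2024,mhiri2025}. Our use of Gram matrices adapts the semidefinite description of query
algorithms by Barnum, Saks and Szegedy~\cite{barnum2003}; see also~\cite{childs2007}. The step heights themselves are not new. Bounding a coefficient of a
bounded trigonometric polynomial is a classical extremal problem (see, for example,~\cite{mulholland1956}), and Levene obtained the same cotangent, with the sine
weights of our Lemma~\ref{lem:sine}, as the norm of a bidiagonal Schur multiplier~\cite[Theorem~4.2]{levene2014}. His theorem corresponds to a freely chosen input
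state. We decide when a product first upload still reaches these heights, and estimate the loss when it does not. Transport of the binomial law appears
in~\cite{senge2026}. The proofs below do not depend on any of these results.

\section{Results}
\subsection{An exact ceiling at every depth}
A model has $m$ data qubits, initially in $|0\rangle^{\otimes m}$, and finitely many ancillas in an $x$-independent state. It applies $R_Y(x)^{\otimes m}$ to the
data qubits $L$ times. Each upload is followed by an arbitrary $x$-independent channel on the whole register, and $f(x)$ is the final expectation of a Hermitian
$O$ with $\|O\|\le1$. Write
\[
N=mL,\qquad n=m(L-1),\qquad p_j=2^{-m}\binom mj ,
\]
and let $C(m,L,k)$ be the supremum of $|c_k|$ over all such models, for $1\le k\le N$.

We use matrices indexed by the \emph{sites} $0,\dots,N$, and the shift $S=\sum_{j<N}|j+1\rangle\langle j|$. Define
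\begin{equation}\label{eq:rec}
\mathcal G_1=\{\diag(p)\},\qquad
\mathcal G_{l+1}=\Big\{\sum_{a=0}^mS^aA_aS^{\dagger a}\ :\ A_a\succeq0,\ \sum_{a=0}^mA_a\in\mathcal G_l\Big\}.
\end{equation}

\begin{theorem}[Exact ceiling]\label{thm:exact}
The outputs of the models are exactly the real trigonometric polynomials of degree at most $N$ for which there are $G_+,G_-\succeq0$ with
\[
G_++G_-\in\mathcal G_L,\qquad c_k=\Tr[(G_+-G_-)S^k]\quad(0\le k\le N).
\]
Every output can be produced with unitary layers, $\lceil\log_2(N+1)\rceil$ ancilla qubits and a one-qubit $Z$ readout. The ceiling is attained, and
\begin{equation}\label{eq:exact}
C(m,L,k)=\max_{G\in\mathcal G_L}\ \tfrac12\big\|G^{1/2}(S^k+S^{\dagger k})G^{1/2}\big\|_1 .
\end{equation}
\end{theorem}
For $L=1$ there is only one $G$, and \eqref{eq:exact} is $c^*(m,k)$. In general the ceiling is the maximum of $\Rea c_k$ in a semidefinite program with $O(N)$
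blocks of size $N+1$. The rest of this section evaluates that program, and from now on $L\ge2$.

\subsection{A staircase in closed form}
Write $N=sk+d$ with $s$ odd and $0\le d<2k$. Thus $sk$ is the highest odd harmonic of $k$ in the spectrum, and $d$ is its distance from the top. Put
\[
u(\sigma)=\frac{2}{\sigma+3}\cot\frac{\pi}{\sigma+3},\qquad \lambda(\sigma)=\frac{4}{\sigma+3}\sin^2\frac{\pi}{\sigma+3}\qquad(\sigma\ge-1),
\]
and $u(\sigma)=0$ for $\sigma<-1$. The function $u$ increases from $u(-1)=0$, through $u(1)=\frac12$ and $u(3)=1/\sqrt3$, towards $2/\pi$.

\begin{theorem}[Staircase]\label{thm:stair}
For all $m$, $L\ge2$ and $k$ we have $C(m,L,k)\le u(s)$, and
\begin{equation}\label{eq:crit}
C(m,L,k)=u(s)\qquad\text{whenever}\qquad \lambda(s)\le T(m,\lfloor d/2\rfloor).
\end{equation}
The condition holds if $d\ge m$, and also if $(s+3)^3\ge4\pi^22^m$. It fails for $O(2^{m/3})$ frequencies, uniformly in $L$.
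\end{theorem}
Call $k$ \emph{exceptional} if the condition fails. Evaluating it shows that, at any depth, the range $k\le n$ left open by~\cite{sulimov2026,senge2026} contains no
exceptional frequency for $m\le2$, at most two for $m=4$ and at most nine for $m=8$. Table~\ref{tab:values} lists ceilings at four of the benchmark operating
points of~\cite{sulimov2026}.

\begin{table}[h]\centering
\caption{Exact ceilings $C(m,L,k)$, rounded. Unmarked entries follow from Theorem~\ref{thm:stair} and starred ones from Theorem~\ref{thm:two}. The entry in
parentheses is the top ceiling $2^{-m}$ of~\cite{sulimov2026}.}\label{tab:values}
\begin{tabular}{llllll}\toprule
$(m,L)\backslash k$ & 1 & 2 & 4 & 8 & 16\\\midrule
$(4,4)$ & 0.6301 & 0.6155 & 0.5774 & 0.5000 & (0.0625)\\
$(6,4)$ & 0.6335 & 0.6259 & 0.6036 & 0.5147$^*$ & 0.5000\\
$(8,3)$ & 0.6335 & 0.6259 & 0.6036 & 0.5038$^*$ & 0.5000\\
$(8,6)$ & 0.6358 & 0.6335 & 0.6259 & 0.6036 & 0.5038$^*$\\\bottomrule
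\end{tabular}
\end{table}

\subsection{Each step repeats the single-upload ceiling}
When $d$ is small, the harmonic $sk$ is present but can carry little weight, and the ceiling stays near the previous step. For $d<m$ and integers
$d/2\le t\le d$ let
\[
B_t(m,d)=\sum_{r=d-t}^{t}\sqrt{p_rp_{d-r}},\qquad B(m,d)=B_d(m,d).
\]

\begin{theorem}[Foot of a step]\label{thm:foot}
Let $s\ge3$ and $d<m$. Then $C(m,L,k)\le u(s-2)+B(m,d)$. If $k\ge m/2$, then for every integer $t$ with $d/2\le t\le d$,
\begin{equation}\label{eq:foot}
C(m,L,k)\ge u(s-2)+\big(1-(s+1)^3\,T(m,t)\big)B_t(m,d).
\end{equation}
In particular, if $s$ is fixed, $k\ge m/2$ and $(m-d)/\sqrt m\to\infty$, then
\[
C(m,L,k)=u(s-2)+(1-o(1))\,B(m,d).
\]
\end{theorem}
The hypothesis $k\ge m/2$ is automatic once $L\ge1+s/2$. For $d<m/2$ we have $B(m,d)=c^*(m,m-d)$, because the single-upload matrix in \eqref{eq:exact} then
splits into $2\times2$ blocks. The ceiling of~\cite{sulimov2026} is therefore the leading term at the foot of each step.

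The upper bound also shows that the condition in \eqref{eq:crit} is close to necessary. For $s\ge3$ and $d<m$,
\begin{equation}\label{eq:iff}
(s+3)^3\,T(m,\lfloor d/2\rfloor)\ge4\pi^2\ \Longrightarrow\ C(m,L,k)=u(s)\ \Longrightarrow\ (s+3)^3\,T(m,\lceil d/2\rceil)\ge\frac{8\pi}{3(d+1)} .
\end{equation}

\subsection{What the first upload is worth}
A wide, shallow model has many exceptional frequencies, so we need an estimate that covers them too. Let
\[
I(\delta)=\sup_{\eta\ge0}\,(\delta\eta-m\ln\cosh\eta)=\frac{m+\delta}2\ln\Big(1+\frac\delta m\Big)+\frac{m-\delta}2\ln\Big(1-\frac\delta m\Big)\qquad(0\le\delta\le m)
\]
be the binomial rate function; the supremum is $+\infty$ for $\delta>m$. Put $h=k+\sqrt m$ and $\varrho=\min(1,h/n)$, and let $E$ be the largest number in $[0,m]$
with $e^{-I(E)}\ge\varrho^3$.

\begin{theorem}[Effective number of encodings]\label{thm:worth}
For all $m$, $L\ge2$ and $k$,
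\begin{equation}\label{eq:worth}
u\Big(\frac{n+E-10h}{k}\Big)\le C(m,L,k)\le u\Big(\frac{n+E+10h}{k}\Big).
\end{equation}
Moreover, if $\sigma\ge-1$ is the largest odd integer with $\sigma k\le n$, then
\begin{equation}\label{eq:wide}
0\le C(m,L,k)-u(\sigma)\le\frac4\pi\exp\Big(-\frac{((\sigma+2)k-n)^2}{2m}\Big).
\end{equation}
\end{theorem}
Each of the $n$ later encodings counts in full, while the $m$ encodings of the first upload together count for $E+O(k+\sqrt m)$. If $k$ and $L$ are fixed and
$m\to\infty$, then $I(E)=\frac32\ln m+O(1)$. Since $I(\delta)=\delta^2/2m+O(\delta^4/m^3)$ and $u(M-3)=\frac2\pi-\frac{2\pi}{3M^2}+O(M^{-4})$, we obtain
\[
C(m,L,k)=\frac2\pi-\frac{2\pi k^2}{3\big(m(L-1)+\sqrt{3m\ln m}+O(\sqrt m)\big)^2}.
\]
If instead $n/k$ tends to a finite limit other than an odd integer, \eqref{eq:wide} determines the ceiling up to an error exponentially small in $m$.

\subsection{Transport is not always optimal}
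For diagonal matrices the recursion \eqref{eq:rec} just moves probability from site to site. All the lower bounds above are of this kind, and the top ceilings
of~\cite{senge2026} also come from a transport program. With a free input state, phase estimation under a uniform prior likewise needs only diagonal Gram
matrices~\cite{vandam2007}, although promise problems can need more~\cite{linden2025}. At exceptional frequencies both behaviours occur.

\begin{theorem}[Two exceptional cases]\label{thm:two}
\textup{(a)} If $m\ge3$, $L\ge2$ and $N=3k$, then
\[
C(m,L,k)=\tfrac12\sqrt{(1-2\varepsilon)(1+6\varepsilon)},\qquad\varepsilon=2^{-m},
\]
and a diagonal $G$ attains the maximum in \eqref{eq:exact}.

\textup{(b)} $C(4,4,5)=1/\sqrt3$, and no diagonal $G$ attains the maximum in \eqref{eq:exact}.
\end{theorem}

\section{Discussion}
A bounded output can have $|c_k|>\frac12$ only by flattening its peaks with the harmonics $3k,5k,\dots$. This is how a restriction at the top of the spectrum
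reaches low frequencies. The optimal state for the step $u(s)$ puts weight of order $s^{-3}$ on its extreme sites, and the first upload supplies only a binomial
tail there. The comparison of these two quantities lies behind both \eqref{eq:iff} and the definition of $E$. Since Theorem~\ref{thm:exact} describes all
coefficients at once, the best mean squared error for any target is also a convex program over the same set.

At exceptional frequencies the exact value is in general given only by the semidefinite program. Theorems~\ref{thm:foot} and~\ref{thm:worth} estimate it, and
Theorem~\ref{thm:two}(b) shows that a general formula would have to account for off-diagonal Gram entries. Our upper bounds hold for every ansatz within the model,
but the optimal circuits use arbitrary unitaries and ancillas that persist between uploads. We have not treated ancilla-free attainability or vector inputs, and
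the constant $10$ in \eqref{eq:worth} is not optimised.

\section{Methods}
We abbreviate $C(m,L,k)$ to $C$.

\subsection*{Proof of Theorem~\ref{thm:exact}}
Up to a global phase, $R_Y(x)^{\otimes m}=\sum_{a=0}^me^{iax}\Pi_a$, where $\Pi_a$ projects onto the states with exactly $a$ qubits in the eigenspace $Y=-1$. Purify
the ancillas and replace each channel by a Stinespring isometry. After $l$ uploads the state is $\sum_{j=0}^{ml}e^{ijx}\phi_j$. Its Gram matrix
$G_{jj'}=\langle\phi_j|\phi_{j'}\rangle$ is unchanged by the isometries, and equals $\diag(p)$ for $l=1$. An upload replaces $\phi_j$ by $\sum_a\Pi_a\phi_{j-a}$. It
therefore replaces $G=\sum_aA_a$ by $\sum_aS^aA_aS^{\dagger a}$, where $(A_a)_{jj'}=\langle\phi_j|\Pi_a|\phi_{j'}\rangle$. So the final Gram matrix lies in
$\mathcal G_L$, and $(G_\pm)_{jj'}=\frac12\langle\phi_j|(1\pm O)|\phi_{j'}\rangle$ have the stated properties.

Conversely, suppose that a circuit with the stated number of ancillas has produced $G\in\mathcal G_l$, and let $G=\sum_aA_a$ with $A_a\succeq0$. Choose ancilla
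vectors $(\beta_{a,j})_j$ with Gram matrix $A_a$; they vanish for $j>ml$. Choose a unit data vector $|a\rangle$ in the range of $\Pi_a$. The vectors
$\sum_a|a\rangle\otimes\beta_{a,j}$ have the same Gram matrix as the $\phi_j$, so some unitary maps the $\phi_j$ to them. The next upload then produces
$\sum_aS^aA_aS^{\dagger a}$. After the last upload, use the same construction with $G_+,G_-$ in place of the $A_a$ and with two data vectors of opposite $Z_1$
eigenvalue. Reading out $Z_1$ gives the required $f$.

The set $\mathcal G_L$ is compact. It is invariant under conjugation by $\diag(e^{ij\alpha})$, which rotates the phase of $c_k$. Hence $C=\max\Rea c_k$. For fixed
$G$, the differences $G_+-G_-$ are exactly the matrices $G^{1/2}HG^{1/2}$ with $H$ a Hermitian contraction. Maximising over $H$ gives \eqref{eq:exact}.\qed

On the diagonal, each step of \eqref{eq:rec} moves weight upwards by between $0$ and $m$ sites. The diagonal $q$ of any $G\in\mathcal G_L$ therefore obeys the tail
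bounds used in~\cite{sulimov2026}:
\begin{equation}\label{eq:tails}
\sum_{j\le t}q_j\le T(m,t),\qquad\sum_{j\le t}q_{N-j}\le T(m,t).
\end{equation}

\subsection*{Sampling the output}
Let $\av g$ be the mean of a $2\pi$-periodic function, $\hat g(a)$ its Fourier coefficients, and $\av g_M$ its mean over the nodes $y_t=2\pi t/M$. For an absolutely
convergent series, $\av g_M=\sum_j\hat g(jM)$. For even $M$, summing sines gives $\av{|\sin|}_M=u(M-3)$. If $g$ is real of degree at most $M$, then
$\av{g\,e^{iy}}_M=\hat g(-1)+\hat g(M-1)$, and so
\begin{equation}\label{eq:quad}
-\Ima\hat g(1)=\av{g\sin}_M-\Ima\hat g(M-1).
\end{equation}
All non-constant Taylor coefficients of $x\cot x=1-x^2/3-\cdots$ are non-positive, which gives
\begin{equation}\label{eq:slope}
u'(\sigma)\ge\frac{4\pi}{3(\sigma+3)^3}\qquad(\sigma>-1).
\end{equation}
Given an output $f$, define its \emph{folded output}
\begin{equation}\label{eq:fold}
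g(y)=\frac1k\sum_{j=0}^{k-1}f\Big(x_0+\frac{y+2\pi j}{k}\Big)=\sum_ac_{ak}e^{iakx_0}e^{iay},
\end{equation}
with $x_0$ chosen so that $\hat g(1)=-i|c_k|$. Then $|g|\le1$, $\av{g\sin}=|c_k|$ and $\deg g\le\lfloor N/k\rfloor\le s+1$. Applying \eqref{eq:quad} with $M=s+3$ and with
$M=s+1$ gives
\begin{equation}\label{eq:upper}
|c_k|\le u(s),\qquad|c_k|\le u(s-2)+|c_{sk}|.
\end{equation}

\subsection*{Ladders}
A \emph{ladder} is a finite non-negative vector $w=(w_0,w_1,\dots)$. Put $\psi_w(y)=\sum_j\sqrt{w_j}\,e^{ijy}|j\rangle$. The \emph{value} $V(w)$ is the largest
$|\hat g(1)|$ for $g=\langle\psi_w|O|\psi_w\rangle$ with $O$ a Hermitian contraction. It is homogeneous of degree one in $w$. Placing $w$ at \emph{offset} $r$ means
putting weight $w_j$ on site $r+jk$.

\begin{lemma}[Transport]\label{lem:transport}
Let $q$ be a probability vector on the sites with $q_j=q_{N-j}$, and suppose that $\sum_{j\le t}q_j\le T(m,t)$ for all $t\le m/2-1$. Then $\diag(q)\in\mathcal G_L$.
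If $q$ is a sum of placed ladders, then $C$ is at least the sum of their values.
\end{lemma}
\begin{proof}
For integers $m/2-1<t<m\le N/2$, symmetry gives $\sum_{j\le t}q_j\le\frac12\le T(m,t)$. So \eqref{eq:tails} holds for all $t$. Couple $J\sim p$ and $J'\sim q$ through
their quantile functions. Then \eqref{eq:tails} gives $J\le J'\le J+n$. The variables $J_l=\min(J',J+(l-1)m)$ run from $J_1=J$ to $J_L=J'$ with increments in
$\{0,\dots,m\}$. In \eqref{eq:rec} take $A_a$ diagonal with entries $\Pr[J_l=j,\ J_{l+1}=j+a]$.

For each ladder take an optimal $O$, conjugated by a diagonal unitary so that $\hat g(1)=V(w)$. Put the positive matrices
$\frac12\sqrt{w_jw_{j'}}\,\langle j|(1\pm O)|j'\rangle$ on the sites of that ladder. Their sums over the ladders are admissible $G_\pm$ in Theorem~\ref{thm:exact}, and
$c_k$ is the sum of the values.
\end{proof}

Our ladders come from one family. Let $M\ge4$ be even, $\theta=\pi/M$, and let $w_j=\alpha+\Rea(\gamma e^{2ij\theta})\ge0$ for $0\le j<M$, with total weight $W$. Then
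$\langle\psi_w(y_t)|\psi_w(y_{t'})\rangle=0$ unless $t-t'\equiv0,\pm1\pmod M$. The span of the $\psi_w(y_t)$ with $\sin y_t>0$ is therefore orthogonal to the span of
those with $\sin y_t<0$. Let $\Pi_+$ and $\Pi_-$ project onto these spans. If $O$ acts as $\pm1$ on the range of $\Pi_\pm$, then $g(y_t)\sin y_t=W|\sin y_t|$ at every
node, and \eqref{eq:quad} gives
\begin{equation}\label{eq:ladder}
V(w)\ge W\,u(M-3)-\sqrt{w_0w_{M-1}}\ \Ima\langle0|O|M-1\rangle .
\end{equation}

\begin{lemma}[Sine ladder]\label{lem:sine}
Let $\sigma\ge1$ be odd with $\sigma k\le N$, and put $r=\lfloor(N-\sigma k)/2\rfloor$. Then $C\ge u(\sigma)$ provided that
\begin{equation}\label{eq:star}
\lambda(\sigma)\binom{\ell+3}{3}\le T(m,r+\ell k)\qquad\text{for all integers $\ell\ge0$ with }r+\ell k\le m/2-1.
\end{equation}
The condition is vacuous if $\sigma k\le n$.
\end{lemma}
\begin{proof}
Take $M=\sigma+3$ and
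\[
w_j=\frac{2\sin j\theta\,\sin(j+1)\theta}{M\cos\theta}=\frac{\cos\theta-\cos(2j+1)\theta}{M\cos\theta}.
\]
These weights are symmetric, sum to $1$, and satisfy $w_0=w_{M-1}=0$ and $w_1=\lambda(\sigma)$. By \eqref{eq:ladder} with $O=\Pi_+-\Pi_-$, the ladder
$(w_1,\dots,w_{\sigma+1})$ has value at least $u(\sigma)$. Since $\sin x/x$ decreases on $[0,\pi]$, we have $w_j\le\binom{j+1}2w_1$. Its first $\ell+1$ entries thus sum
to at most $\lambda(\sigma)\binom{\ell+3}3$. Place one copy, scaled by $\frac12$, at offset $r$ and another at offset $N-\sigma k-r\ge r$. The result is symmetric, and
by \eqref{eq:star} it satisfies Lemma~\ref{lem:transport}. If $\sigma k\le n$, then $r\ge\lfloor m/2\rfloor>m/2-1$.
\end{proof}

\begin{lemma}[Ladder with light ends]\label{lem:ends}
Let $M\ge4$ be even, $a,b>0$ and $M^3(a+b)\le4W$. There is a ladder $(w_0,\dots,w_{M-1})$ of total weight $W$ with $w_0=a$, $w_{M-1}=b$ and
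\[
V(w)\ge W\,u(M-3)+\sqrt{ab}\,\Big(1-\frac{M^3(a+b)}{4W}\Big).
\]
Exchanging $a$ and $b$ reverses the ladder.
\end{lemma}
\begin{proof}
Take the following member of the family, with $\Lambda$ fixed by the total weight:
\[
w_j=\Lambda\sin j\theta\,\sin(j+1)\theta+\frac{a\sin^2(j+1)\theta+b\sin^2j\theta}{\sin^2\theta},\qquad
W=\frac{\Lambda M\cos\theta}2+\frac{(a+b)M}{2\sin^2\theta}.
\]
As $\sin^2\theta\ge8/M^2$, the last term is at most $W/4$, so $\Lambda\ge3W/(2M\cos\theta)$. In particular all $w_j$ are positive. The identity
$\sin\theta/(\sin j\theta\,\sin(j+1)\theta)=\cot j\theta-\cot(j+1)\theta$ gives
\begin{equation}\label{eq:recip}
\sum_{j=1}^{M-2}\frac1{w_j}\le\frac{2\cot\theta}{\Lambda\sin\theta}\le\frac{4M\cot^2\theta}{3W}\le\frac{M^3}{4W}.
\end{equation}
Let $\xi$ and $\xi'$ be the normalisations of $\sum_{j\text{ even}}w_j^{-1/2}|j\rangle$ and $\sum_{j\text{ odd}}w_j^{-1/2}|j\rangle$. They are orthogonal to each other
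and, by a geometric sum, to every $\psi_w(y_t)$ with $\sin y_t\ne0$. Hence
\[
O=\Pi_+-\Pi_--i|\xi\rangle\langle\xi'|+i|\xi'\rangle\langle\xi|
\]
is a Hermitian contraction to which \eqref{eq:ladder} applies. Write $\langle0|\xi\rangle=\sqrt{1-\mu}$ and $\langle M-1|\xi'\rangle=\sqrt{1-\mu'}$. By \eqref{eq:recip},
$\mu\le aM^3/(4W)$ and $\mu'\le bM^3/(4W)$, so $\mu+\mu'\le1$. The projections of $|0\rangle$ and $|M-1\rangle$ onto the range of $\Pi_++\Pi_-$ have norms at most
$\sqrt\mu$ and $\sqrt{\mu'}$. Therefore
\[
-\Ima\langle0|O|M-1\rangle\ge\sqrt{(1-\mu)(1-\mu')}-\sqrt{\mu\mu'}=\frac{1-\mu-\mu'}{\sqrt{(1-\mu)(1-\mu')}+\sqrt{\mu\mu'}}\ge1-\mu-\mu' .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stair}}
The upper bound is in \eqref{eq:upper}. For equality we check \eqref{eq:star} with $\sigma=s$ and $r=\lfloor d/2\rfloor\le k-1$. Let $r+\ell k\le m/2-1$, $0\le t\le r$ and
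$1\le j\le\ell$. Then $m\ge2(t+jk)+2$ and $k\ge t+1$. In the product
\[
\frac{p_{t+jk}}{p_t}=\prod_{a=t}^{t+jk-1}\frac{m-a}{a+1}
\]
every factor is at least $1$. The first is at least $2j+1$, and for $j\ge2$ the second is at least $(2j+1)/2$. So $p_{t+jk}\ge\binom{j+2}2p_t$, which also holds for
$j=0$. The sites $t+jk$ are distinct, and summing over them gives
\[
T(m,r+\ell k)\ge\binom{\ell+3}3T(m,r)\ge\binom{\ell+3}3\lambda(s).
\]
This proves \eqref{eq:crit}.

We have $\lambda(s)\le\frac12$ and $\lambda(s)\le4\pi^2/(s+3)^3$. Also $T(m,\lfloor d/2\rfloor)$ is at least $2^{-m}$, and at least $\frac12$ if $d\ge m$. An exceptional $k$
therefore has $N-m<sk\le N$ and $s<(4\pi^22^m)^{1/3}$. Each such $s$ allows at most $\lceil m/s\rceil$ values of $k$, and the total is
$O(m^2+2^{m/3})=O(2^{m/3})$.\qed

\subsection*{Proof of Theorem~\ref{thm:foot}}
\paragraph{Upper bound.} Let $q$ be the diagonal of the final Gram matrix, and put $\kappa_r=\sqrt{p_{d-r}/p_r}$ for $0\le r\le d$. Then $\kappa_r\kappa_{d-r}=1$, and
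$\kappa_r$ decreases because $\kappa_{r+1}^2/\kappa_r^2=\frac{d-r}{m-r}\cdot\frac{r+1}{m-d+r+1}\le1$. Hence
\[
|c_{sk}|=|c_{N-d}|\le\sum_{r=0}^d\sqrt{q_r\,q_{N-(d-r)}}\le\frac12\sum_{r=0}^d\kappa_r(q_r+q_{N-r})\le\sum_{r=0}^d\kappa_rp_r=B(m,d),
\]
where the last inequality is summation by parts with \eqref{eq:tails}. Now apply \eqref{eq:upper}.

\paragraph{Lower bound.} Put $M=s+1$, $T=T(m,t)$ and $B_t=B_t(m,d)$. Since $2k\ge m$, we have $(s-2)k\le n$, and Lemma~\ref{lem:sine} gives $C\ge u(s-2)$. So we may
assume $M^3T\le1$. For $d-t\le r\le t$ set
\[
a_r=p_r,\qquad b_r=p_{d-r},\qquad\Sigma=\sum_r(a_r+b_r)\le2T,\qquad W_r=\frac{\sqrt{a_rb_r}}{2B_t}+\frac{a_r+b_r}{2\Sigma}.
\]
Then $\sum_rW_r=1$ and $M^3(a_r+b_r)\le2M^3\Sigma W_r\le4W_r$. Place at each offset $r$ the ladder of Lemma~\ref{lem:ends} with parameters $a_r,b_r,W_r$. The reflection
$j\mapsto N-j$ exchanges the ladders at offsets $r$ and $d-r$, so their sum $q$ is symmetric. A site $j\le m/2-1<k$ can receive only the first entry of a ladder, so
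$q_j\le p_j$ there. Lemma~\ref{lem:transport} gives
\[
C\ge u(s-2)+B_t-\frac{M^3}4\sum_r\frac{\sqrt{a_rb_r}}{W_r}(a_r+b_r)\ge u(s-2)+B_t-\frac{M^3}4\cdot2B_t\cdot2T ,
\]
which is \eqref{eq:foot}.

\paragraph{Consequences.} Put $\beta_r=\sqrt{p_rp_{d-r}}$ and $r_0=\lceil d/2\rceil$. The sequence $\beta$ is symmetric about $d/2$. It satisfies
$\beta_{r-1}\beta_{r+1}\le e^{-1/m}\beta_r^2$, because $p$ does. Hence $\beta_{r+j}\le e^{-j(j-1)/2m}\beta_r$ for $r\ge r_0$ and $j\ge0$. Take
$t=\min(d,\,r_0+\lfloor(m-d)/4\rfloor)$. Either $t=d$ and $B_t=B(m,d)$, or
\[
B(m,d)-B_t=2\sum_{r>t}\beta_r\le2e^{-j(j-1)/2m}B(m,d)\qquad\text{with }j=t+1-r_0\ge\frac{m-d}4 .
\]
Also $t\le m/2-(m-d)/4+\frac12$. If $(m-d)/\sqrt m\to\infty$, then $B_t/B(m,d)\to1$, and $T(m,t)\to0$ by Chebyshev's inequality. This proves the asymptotic formula.

The first implication in \eqref{eq:iff} follows from Theorem~\ref{thm:stair}. For the second, $C=u(s)$ and \eqref{eq:slope} give
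\[
\frac{8\pi}{3(s+3)^3}\le u(s)-u(s-2)\le B(m,d)\le(d+1)\beta_{r_0}\le(d+1)T(m,r_0).
\]
This completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:worth}}
Since $I'(\delta)=\operatorname{artanh}(\delta/m)\ge\delta/m$ on $[0,m)$,
\begin{equation}\label{eq:convex}
I(\delta+\delta')\ge I(\delta)+\delta'^2/2m\qquad(\delta,\delta'\ge0).
\end{equation}

\paragraph{A windowed sampling bound.} For $z=x+i\eta$ we have $\|R_Y(z)\|=e^{|\eta|/2}$ and $\|R_Y(z)|0\rangle\|^2=\cosh\eta$. Let $\phi(z)$ be the final vector of the
dilated circuit with $R_Y(z)$ in place of $R_Y(x)$. The entire extension of $f$ is $\langle\phi(\bar z)|O|\phi(z)\rangle$, so the folded output \eqref{eq:fold} satisfies
\begin{equation}\label{eq:growth}
|g(y-ik\eta)|\le e^{n\eta}\cosh^m\eta\qquad(\eta\ge0).
\end{equation}
For an integer $\nu\ge1$ take the Jackson window $\chi(y)=\big(\sin\nu y/(\nu\sin y)\big)^4$. It satisfies $0\le\chi\le1$, and $\hat\chi$ is a symmetric probability
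distribution on the even integers of modulus at most $4\nu-4$. Put $v=\chi\sin$, which has degree $D=4\nu-3$. We claim that for every even $M$ with
$\delta:=(M-D)k-n>0$,
\begin{equation}\label{eq:window}
|c_k|\le u(M-3)+2\av{|v|}\,e^{-I(\delta)} .
\end{equation}
The degree of $gv$ is at most $2n/k+D<2M$, so $\av{gv}=\av{gv}_M-2\Rea\widehat{gv}(M)$. Therefore
\[
|c_k|=\av{g(1-\chi)\sin}+\av{gv}\le\frac2\pi-\av{|v|}+\av{|v|}_M+2|\widehat{gv}(M)| .
\]
The Fourier coefficient of $|\sin|$ at an even integer $a$ is $\omega(a)=-2/(\pi(a^2-1))$, and $\omega$ is concave on $(1,\infty)$. For $j\ge1$ and $t$ in the support of
$\hat\chi$ we have $jM-t\ge2$. Jensen's inequality gives
\[
\av{|v|}_M-\av{|v|}=2\sum_{j\ge1}\sum_t\hat\chi(t)\,\omega(jM-t)\le2\sum_{j\ge1}\omega(jM)=u(M-3)-\frac2\pi .
\]
Next, $v(y)$ is $e^{iDy}$ times a polynomial in $e^{-iy}$. The mean modulus of a polynomial on a centred circle increases with the radius, so
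$\av{|v(\cdot-ik\eta)|}\le e^{Dk\eta}\av{|v|}$. Shifting the integral for $\widehat{gv}(M)$ by $-ik\eta$ and using \eqref{eq:growth} gives
\[
|\widehat{gv}(M)|\le\av{|v|}\,e^{-\delta\eta}\cosh^m\eta .
\]
Taking the infimum over $\eta\ge0$ proves \eqref{eq:window}.

For $\nu=1$ we have $D=1$ and $\av{|v|}=2/\pi$. With $M=\sigma+3$ and $I(\delta)\ge\delta^2/2m$, \eqref{eq:window} gives the upper bound in \eqref{eq:wide}. The lower bound
there is Lemma~\ref{lem:sine}, or trivial if $\sigma=-1$.

\paragraph{Upper bound in \eqref{eq:worth}.} Take $\nu=\lceil\sqrt m/k\rceil$, so that $h/2\le\nu k\le h$ and $Dk\le4h$. From $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$,
\[
\av{|v|}\le\frac2\pi\int_0^\infty\min\Big(y,\frac{(\pi/2)^3}{\nu^4y^3}\Big)dy=\frac{\sqrt{\pi/2}}{\nu^2}\le\frac{6k^2}{h^2}.
\]
Let $M$ be the smallest even integer with $Mk\ge n+E+9h$. Then $\delta\ge E+5h$. If $E=m$, then $I(\delta)=\infty$. Otherwise $e^{-I(E)}=\varrho^3$, and \eqref{eq:convex}
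with $h^2\ge m$ gives $e^{-I(\delta)}\le e^{-25/2}\varrho^3$. In both cases the last term of \eqref{eq:window} is at most $10^{-4}k^2\varrho^3/h^2$.

Since $E\le m\le n$, we have $Mk+h\le2n+12h\le14h/\varrho$. By \eqref{eq:slope},
\[
u(M-3+h/k)-u(M-3)\ge\frac{4\pi hk^2}{3(Mk+h)^3}\ge10^{-3}\,\frac{k^2\varrho^3}{h^2}.
\]
Thus $C\le u(M-3+h/k)$, and $(M-3)k+h\le n+E+10h$.

\paragraph{Lower bound in \eqref{eq:worth}.} Now let $\sigma$ be the largest odd integer with $\sigma k\le n+E-8h$. Then $n+E-10h<\sigma k\le N$, and it suffices to prove
$C\ge u(\sigma)$. If $\sigma k\le n$, this is trivial or follows from Lemma~\ref{lem:sine}. So assume $\sigma k>n$. Then $E>0$, which forces $\varrho=h/n$.

We check \eqref{eq:star}. Let $t=r+\ell k\le m/2-1$, where $r=\lfloor(N-\sigma k)/2\rfloor\ge(m-E)/2+3h$, and put $\zeta=2+\ell k/h$. On one side,
\[
\lambda(\sigma)\binom{\ell+3}3\le\frac{4\pi^2}{(\sigma+3)^3}\cdot\frac{(\ell+2)^3}6\le7\Big(\frac{(\ell+2)k}{n}\Big)^3\le7\varrho^3\zeta^3 .
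\]
On the other side, $t'=t-\lceil\sqrt m\rceil+1$ is at least $(m-E)/2+\zeta h$, so $t'>0$ and $0<m-2t'\le E-2\zeta h$. By \eqref{eq:convex},
$I(m-2t')\le I(E)-2\zeta^2$. The standard entropy bound $\binom mj\ge2^{mH_2(j/m)}/\sqrt{8j(m-j)/m}$ for $0<j<m$, with $H_2$ the binary
entropy~\cite[Chapter~10, Lemma~7]{macwilliams1977}, gives $p_{t'}\ge e^{-I(m-2t')}/\sqrt{2m}$. As $p$ increases on $[t',t]$,
\[
T(m,t)\ge\sqrt m\,p_{t'}\ge\varrho^3e^{2\zeta^2}/\sqrt2\ge7\varrho^3\zeta^3,
\]
where the last step uses $\zeta\ge2$.\qed

\subsection*{Proof of Theorem~\ref{thm:two}}
On the sites $0,k,2k,3k$ the matrix $S^k+S^{\dagger k}$ couples the pair $(0,2k)$ to the pair $(k,3k)$ through $K=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$.
Suppose $G$ has direct summands $P$ and $Q$ on these pairs. They contribute $\|P^{1/2}KQ^{1/2}\|_1$ to \eqref{eq:exact}, and
\begin{equation}\label{eq:2x2}
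\|P^{1/2}KQ^{1/2}\|_1^2=\Tr[K^{\mathsf T}PKQ]+2\sqrt{\det P\det Q}.
\end{equation}

\paragraph{Part (a).} Since $k\ge2m/3$, the ladder $(\varepsilon,\frac12-\varepsilon,\frac12-\varepsilon,\varepsilon)$ at offset $0$ satisfies Lemma~\ref{lem:transport}. By
\eqref{eq:2x2} it reaches the stated value.

For the upper bound put $b=\sqrt{(1-2\varepsilon)/(1+6\varepsilon)}$ and $c=(b+1/b)/2$. Then $c\le2b$, because $\varepsilon\le\frac16$. Let
\[
R=\begin{pmatrix}2b&b\\b&c\end{pmatrix},\qquad R'=\begin{pmatrix}c&b\\b&2b\end{pmatrix},\qquad R_0=\frac1c\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
We have $\det R=1$ and $K^{\mathsf T}R^{-1}K=R'$. The top left entry of this identity reads $(1,1)R^{-1}(1,1)^{\mathsf T}=c$. Hence $R_0\preceq R$, and by symmetry
$R_0\preceq R'$.

For $m\le\tau\le N$ define a matrix $\Omega_\tau$ on the sites $0,\dots,\tau$ as follows. For $\tau\le2k$ it is $\diag(2b,c,\dots,c,2b)$, with entries $b$ added in the two
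off-diagonal corners when $\tau=2k$. For $\tau>2k$ it is block diagonal. It equals $R$ on $(0,2k)$, $R'$ on $(\tau-2k,\tau)$, $R_0$ on $(r,r+2k)$ for $0<r<\tau-2k$, and
$c$ on each remaining site. By $c\le2b$ and $R_0\preceq R'$, deleting the last row and column of $\Omega_{\tau+1}$ leaves a matrix $\preceq\Omega_\tau$. By reflection
symmetry, so does deleting the first.

Apply the $n$ later encoding gates one at a time. As in the proof of Theorem~\ref{thm:exact}, gate number $\tau+1$ maps a Gram matrix $A_0+A_1$ on $0,\dots,\tau$ to
$A_0+SA_1S^\dagger$, with $A_0,A_1\succeq0$. The trace of the Gram matrix against $\Omega_\tau$ therefore never increases. Schur complements on each residue class
modulo $k$ show that $\Omega_N\succeq\pm(S^k+S^{\dagger k})$. Since $m<2k$,
\[
2\Rea c_k\le\Tr[\Omega_N(G_++G_-)]\le\Tr[\Omega_m\diag(p)]=4\varepsilon b+(1-2\varepsilon)c=\sqrt{(1-2\varepsilon)(1+6\varepsilon)} .
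\]

\paragraph{Part (b).} Here $N=16$ and $s=3$, so $C\le1/\sqrt3$. We first measure weights in units of $1/144$. By Lemma~\ref{lem:transport} for three uploads,
$\mathcal G_3$ contains the diagonal matrix with weights $9,15,48$ on the sites $0,1,2$ and on their mirror images $12,11,10$. On the pair $(0,10)$ split
\[
\begin{pmatrix}9&0\\0&48\end{pmatrix}=\begin{pmatrix}8&-4\\-4&32\end{pmatrix}+\begin{pmatrix}1&4\\4&16\end{pmatrix}.
\]
Both summands are positive semidefinite. In the last upload, shift the first by $0$, the second by $1$, and the weight on site $1$ by $0$. Split the pair $(12,2)$ in the
same way, and shift the first summand by $4$, the second by $3$, and the weight on site $11$ by $4$. Returning to absolute units, the resulting $G\in\mathcal G_4$ is the
direct sum of
\[
P=\frac1{36}\begin{pmatrix}2&-1\\-1&8\end{pmatrix}\ \text{ on $(0,10)$ and $(16,6)$},\qquad
Q=\frac1{36}\begin{pmatrix}4&1\\1&4\end{pmatrix}\ \text{ on $(5,15)$ and $(11,1)$}.
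\]
The right side of \eqref{eq:2x2} is $(78+30)/36^2=1/12$. The two mirror-image classes together give $2/\sqrt{12}=1/\sqrt3$.

Suppose that a model with Gram matrix $\diag(q)$ also reached $1/\sqrt3$. Equality in \eqref{eq:upper}, with $M=6$, forces its folded output to equal $1$ at
$\pi/3,2\pi/3$ and $-1$ at $-\pi/3,-2\pi/3$. Every value of $f$ in the corresponding averages \eqref{eq:fold} is then $1$ or $-1$ respectively. States with $f=1$ are
orthogonal to states with $f=-1$. Hence $\sum_jq_je^{ijx}=0$ whenever $z=e^{5ix}$ is one of $-1$ and $e^{\pm2\pi i/3}$.

Write this sum as $\sum_{r=0}^4e^{irx}F_r(z)$, with $F_r(z)=\sum_aq_{r+5a}z^a$. Each of the three values of $z$ arises from five values of $e^{ix}$, so every $F_r$
vanishes at all three. As $\deg F_r\le3$, each $F_r$ is a scalar multiple of $1+2z+2z^2+z^3$. For $r\ge2$ its degree is at most $2$, so it is zero. It follows that
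$q_0+q_{16}=\frac16$, whereas \eqref{eq:tails} gives $q_0+q_{16}\le\frac18$.\qed

\end{document}
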